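# Fast Rates for Inverse Reinforcement Learning Without Self-Concordance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the fast-rate theorem of Schlaginhaufen and Kamgarpour (2026) for entropy-regularized min-max inverse reinforcement learning (Min-Max-IRL). The original proof differentiates the optimal value three times, establishes pseudo-self-concordance, and localizes the estimator. Ours rests on one observation: the log-likelihood ratio of two soft-optimal policies differs from its linearization by a potential-shaping term. Elementary inequalities and a vector Bernstein bound then give the $\mathcal O(n^{-1})$ rates for the squared parameter error and the excess KL risk, as well as the equivalence of Hellinger, KL, and parameter errors. The proof covers Borel spaces, stochastic dynamics, and misspecified experts. It needs the cumulative advantage to be bounded only at the population minimizer, rather than at every parameter.

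## 1 Introduction

When a task is easier to show than to describe by a reward, one can try to learn the reward from an expert. Inverse reinforcement learning (IRL) does so by searching for a reward whose optimal policy reproduces the demonstrations. A standard formulation is an entropy-regularized game between a reward and a policy (Ziebart, 2010; Ho and Ermon, 2016).

The basic statistical question is how the error depends on the number $n$ of demonstrations. For behavioral cloning, Foster et al. (2024) obtain the rate $\mathcal O(n^{-1})$ in squared Hellinger distance. For Min-Max-IRL with linear rewards, Schlaginhaufen and Kamgarpour (2026, Theorem 4.4), henceforth SK, prove this rate for the excess KL risk and the squared parameter error. Zhou et al. (2026) obtain fast rates for a different objective, which also penalizes the reward.

Under deterministic dynamics, the soft-optimal trajectory laws form an exponential family, where bounds of this kind are classical (Barron and Sheu, 1991). Stochastic dynamics break this structure. SK handle the general case by controlling how the Hessian varies with the parameter, following the self-concordance analyses of Bach (2010), Ostrovskii and Bach (2021), and Liu and Harchaoui (2022). The extension to active IRL by Villin et al. (2026) takes the same route, and we know of no other proof.

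In this paper, we show that the variation of the Hessian need not be controlled. We compare the estimator directly with the population minimizer, without considering any parameter between them.

**Contributions.**

1. In Section 3, we compare two soft-optimal trajectory laws through two exact identities for their log-likelihood ratio (Theorem 3.1). The resulting KL lower bound holds at every distance, so no localization is needed.
2. In Section 4, we deduce all three parts of SK's theorem, with explicit constants and a weaker advantage condition (Theorem 4.3). Beyond textbook facts, we import only the vector Bernstein inequality, which SK also import.

## 2 Problem Statement

### 2.1 Notation

We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2:=x^\top Ax$. For probability measures with densities $p$ and $q$, let $D_{\mathsf{KL}}(P,Q):=\int p\log(p/q)$ and $D_{\mathsf H}^2(P,Q):=\int(\sqrt p-\sqrt q)^2$. Applying $\log u\le u-1$ to $u=\sqrt{q/p}$ gives $D_{\mathsf H}^2\le D_{\mathsf{KL}}$.

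### 2.2 MDP Setup

The setting is that of SK. The MDP has horizon $T$, Borel state and action spaces $\mathcal S$ and $\mathcal A$, initial law $\mathbb P_0$, and transition kernels $\mathbb P_1,\dots,\mathbb P_{T-1}$. We write $\mathbb P_0f$ and $(\mathbb P_tf)(s,a)$ for the corresponding integrals of $f$. Terms with time index $T+1$ are zero. A policy $\pi$ induces a law $\mathbb P^\pi$, with expectation $\mathbb E^\pi$, on trajectories $\tau=(s_1,a_1,\dots,s_T,a_T)$.

The reward at time $t$ is $\langle\theta,\phi_t\rangle$, where $\phi_t:\mathcal S\times\mathcal A\to\mathbb R^d$ is bounded and measurable. Put $\phi(\tau):=\sum_t\phi_t(s_t,a_t)$ and $\phi(\pi):=\mathbb E^\pi[\phi(\tau)]$.

Fix $\beta>0$ and a finite nonzero measure $\lambda$ on $\mathcal A$. The soft-optimal policy $\pi_\theta^\star$ has $\lambda$-densities $p_{t,\theta}$ given by the soft Bellman equations

$$
\begin{aligned}
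Q_{t,\theta}&=\langle\theta,\phi_t\rangle+\mathbb P_tV_{t+1,\theta},\\
V_{t,\theta}(s)&=\beta\log\int e^{Q_{t,\theta}(s,a)/\beta}\,\lambda(\mathrm da),\\
\beta\log p_{t,\theta}(a\mid s)&=Q_{t,\theta}(s,a)-V_{t,\theta}(s).
\end{aligned}\tag{1}
$$

We abbreviate its trajectory law and expectation by $\mathbb P^\theta$ and $\mathbb E^\theta$. The optimal value is $J^\star(\theta):=\mathbb P_0V_{1,\theta}$.

By backward induction, the functions in (1) are bounded. The recursion composes bounded linear maps, the exponential, and the logarithm of functions bounded away from zero. These operations are smooth in the supremum norm, so $J^\star$ is smooth. We write $\mathsf H(\theta):=\nabla^2J^\star(\theta)$.

### 2.3 Optimization Objective

We observe i.i.d. trajectories $\tau^1,\dots,\tau^n$ from an expert policy $\pi^{\mathsf E}$, which need not be soft-optimal. With $\hat\phi:=n^{-1}\sum_i\phi(\tau^i)$, the population and empirical Min-Max-IRL risks are

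$$
L(\theta):=J^\star(\theta)-\langle\theta,\phi(\pi^{\mathsf E})\rangle,
\qquad
\hat L(\theta):=J^\star(\theta)-\langle\theta,\hat\phi\rangle .
$$

## 3 Structural Comparisons

We first compare the trajectory laws of two arbitrary parameters $\theta_0,\theta\in\mathbb R^d$. Let $\Delta:=\theta-\theta_0$. Here and in Appendix A, $\mathbb E$ and "a.s." refer to $\mathbb P^{\theta_0}$.

The feature values, feature advantages, and cumulative advantage of $\pi^\star_{\theta_0}$ are the bounded $\mathbb R^d$-valued functions

$$
\begin{gathered}
v_t(s):=\int(\phi_t+\mathbb P_tv_{t+1})(s,a)\,p_{t,\theta_0}(a\mid s)\,\lambda(\mathrm da),\\
A_t:=(\phi_t+\mathbb P_tv_{t+1})(s_t,a_t)-v_t(s_t),
\qquad Z:=\sum_{t=1}^TA_t .
\end{gathered}\tag{2}
$$

We relate the log-likelihood ratio $X=\log(\mathrm d\mathbb P^\theta/\mathrm d\mathbb P^{\theta_0})$ to a variable $Y$ that is linear in $\Delta$:

$$
X:=\sum_{t=1}^T\log\frac{p_{t,\theta}(a_t\mid s_t)}{p_{t,\theta_0}(a_t\mid s_t)},
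\qquad
Y:=\beta^{-1}\langle\Delta,Z\rangle .
$$

The quantities to be compared are

$$
\begin{aligned}
K&:=D_{\mathsf{KL}}(\mathbb P^{\theta_0},\mathbb P^\theta),&
K'&:=D_{\mathsf{KL}}(\mathbb P^\theta,\mathbb P^{\theta_0}),\\
h&:=D_{\mathsf H}(\mathbb P^{\theta_0},\mathbb P^\theta),&
\sigma&:=\sqrt{\mathbb E[Y^2]}.
\end{aligned}
$$

**Theorem 3.1.** *For all $\theta_0,\theta\in\mathbb R^d$, the following hold.*

1. *(Risk identity) For every policy $\pi$,*
$$
D_{\mathsf{KL}}(\mathbb P^\pi,\mathbb P^\theta)
=D_{\mathsf{KL}}(\mathbb P^\pi,\mathbb P^{\theta_0})
+\beta^{-1}\big(J^\star(\theta)-J^\star(\theta_0)-\langle\Delta,\phi(\pi)\rangle\big).
$$
2. *(Growth) If $\alpha\ge0$ and $\alpha|Y|\le1$ a.s., then $K\ge(\alpha-\alpha^2)\sigma^2$.*
3. *(Derivatives) $\nabla J^\star(\theta_0)=\phi(\pi^\star_{\theta_0})$ and $\|\Delta\|_{\mathsf H(\theta_0)}^2=\beta\sigma^2$.*
4. *(Equivalences) If $|Y|\le1$ a.s., then $h^2$, $K$, and $K'$ all lie in $[\sigma^2/64,\,4\sigma^2]$.*

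Parts 1 and 3 are known (SK, Section 3 and Lemma A.10), and we prove them again along the way. Parts 2 and 4 replace self-concordance. We outline the argument here and give the complete proof in Appendix A.

*Proof sketch.* By (1) and (2), $Y-X$ is the return of a potential-shaping reward. Such a return has the same mean under every policy and is orthogonal to $Z$. This gives

$$
\mathbb E[XY]=\sigma^2,\qquad \mathbb E^\theta[Y-X]=K. \tag{3}
$$

The first identity and Young's inequality bound $K$ from below. The second identity and Jensen's inequality bound it from above. The two bounds agree to second order in $\Delta$, which identifies the Hessian. The second identity and Cauchy–Schwarz also bound $K+K'$ in terms of $\sigma$ and $h$. ∎

The individual tools are familiar. Potential shaping is due to Ng et al. (1999). The orthogonality of action and transition noise underlies the return decompositions of Pan and Schölkopf (2024) and SK (Lemma A.5). Our use of Young's inequality amounts to testing the variational formula of Donsker and Varadhan (1976) on the measure $(1+\alpha Y)\,\mathbb P^{\theta_0}$, a standard perturbation in semiparametric statistics (van der Vaart, 1998, Chapter 25). The Cauchy–Schwarz step is the usual Hellinger change of measure, used in imitation learning by Foster et al. (2024). Our contribution is to notice that (3) makes these tools sufficient.

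## 4 Statistical Guarantees

### 4.1 Setup

**Assumption 4.1.** *The parameter set is $\Theta=\{\theta:\|\theta\|\le B_\theta\}$, and $\|\phi(\tau)\|\le B_\phi$ for a constant $B_\phi>0$.*

Let $\theta_\star$ and $\hat\theta$ minimize $L$ and $\hat L$ over $\Theta$. Either may lie on the boundary.

**Assumption 4.2.** *$\mathsf H_\star:=\mathsf H(\theta_\star)\succeq\lambda_\star I_d$ for some $\lambda_\star>0$.*

The effective dimension is $d_\star:=\operatorname{tr}(\Sigma^{\mathsf E}\mathsf H_\star^{-1})$, where $\Sigma^{\mathsf E}$ is the covariance of $\phi(\tau)$ under the expert. Take $\theta_0=\theta_\star$ in (2), and let $B_\star>0$ be any constant with

$$
\|Z\|\le B_\star\qquad\mathbb P^{\theta_\star}\text{-a.s.}
$$

SK's constant $B_{A_\phi}$ bounds $\|Z\|$ for all $\theta_0\in\mathbb R^d$ simultaneously, so $B_\star=B_{A_\phi}$ is always allowed.

### 4.2 Upper Bound for Min-Max-IRL

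**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold. For $\delta\in(0,1)$, put $\ell:=\log(2/\delta)$ and*

$$
\varepsilon_n:=\frac{d_\star\ell}{n}+\frac{B_\phi^2\ell^2}{\lambda_\star n^2}.
$$

*Suppose that*

$$
n\ge\frac{128\,B_\star\ell}{\beta\lambda_\star}\max\{\beta^{-1}B_\star d_\star,\;B_\phi\}. \tag{4}
$$

*Then the following hold together with probability at least $1-\delta$.*

1. *(Parameter error) $\|\hat\theta-\theta_\star\|_{\mathsf H_\star}^2\le64\,\varepsilon_n$.*
2. *(Excess KL risk) $D_{\mathsf{KL}}(\mathbb P^{\pi^{\mathsf E}},\mathbb P^{\hat\theta})\le D_{\mathsf{KL}}(\mathbb P^{\pi^{\mathsf E}},\mathbb P^{\theta_\star})+16\,\beta^{-1}\varepsilon_n$.*
3. *(Equivalences) If $D$ is any of $D_{\mathsf H}^2(\mathbb P^{\theta_\star},\mathbb P^{\hat\theta})$, $D_{\mathsf{KL}}(\mathbb P^{\theta_\star},\mathbb P^{\hat\theta})$, and $D_{\mathsf{KL}}(\mathbb P^{\hat\theta},\mathbb P^{\theta_\star})$, then*
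$$
\tfrac1{64}\|\hat\theta-\theta_\star\|_{\mathsf H_\star}^2\le\beta D\le4\|\hat\theta-\theta_\star\|_{\mathsf H_\star}^2 .
$$

With $B_\star=B_{A_\phi}$, this is Theorem 4.4 of SK with explicit constants. Remark 4.4 comments on the form of the logarithm.

*Proof.* Put $\eta:=2\sqrt{\varepsilon_n}>0$ and $\rho_\star:=\beta\sqrt{\lambda_\star}/B_\star$. By (4), each term of $\varepsilon_n$ is at most $\rho_\star^2/128$. Hence $4\eta\le\rho_\star$.

*Step 1 (Concentration).* This step is as in SK. We use the vector Bernstein inequality (Pinelis and Sakhanenko, 1986; see also Pinelis, 1994, Theorem 3.4): if $\xi_1,\dots,\xi_n$ are independent centered vectors in $\mathbb R^d$ with $\|\xi_i\|\le b$ and $\mathbb E\|\xi_i\|^2\le\nu$, then with probability at least $1-\delta$,

$$
\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\le\sqrt{\frac{2\nu\ell}{n}}+\frac{2b\ell}{3n}.
$$

Take $\xi_i=\mathsf H_\star^{-1/2}(\phi(\tau^i)-\phi(\pi^{\mathsf E}))$, with $\nu=d_\star$ and $b=2B_\phi/\sqrt{\lambda_\star}$. By Cauchy–Schwarz, the right-hand side is at most $\sqrt{(2+16/9)\varepsilon_n}\le\eta$. Thus, with probability at least $1-\delta$,

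$$
\|\hat\phi-\phi(\pi^{\mathsf E})\|_{\mathsf H_\star^{-1}}\le\eta. \tag{5}
$$

Fix a dataset satisfying (5).

*Step 2 (Comparison).* Apply Theorem 3.1 with $\theta_0=\theta_\star$ and $\theta=\hat\theta$. Let $\rho:=\|\Delta\|_{\mathsf H_\star}$, so that $\rho^2=\beta\sigma^2$. If $\rho=0$, there is nothing to prove. Otherwise, almost surely,

$$
|Y|\le\frac{B_\star\|\Delta\|}{\beta}\le\frac{\rho}{\rho_\star}\le\frac{\rho}{4\eta}, \tag{6}
$$

so the growth bound applies with $\alpha=2\eta/\rho$. It gives the first inequality in

$$
2\eta\rho-4\eta^2
\;\le\;\beta K
\;\le\;L(\hat\theta)-L(\theta_\star)
\;\le\;\langle\Delta,\hat\phi-\phi(\pi^{\mathsf E})\rangle
\;\le\;\eta\rho. \tag{7}
$$

For the second inequality, the risk identity with $\pi=\pi^\star_{\theta_\star}$ and the gradient formula give

$$
L(\hat\theta)-L(\theta_\star)=\beta K+\langle\Delta,\nabla L(\theta_\star)\rangle .
$$

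The last term is nonnegative because $\theta_\star$ minimizes $L$ over the convex set $\Theta$. As in SK, the third inequality restates $\hat L(\hat\theta)\le\hat L(\theta_\star)$, and the fourth follows from (5).

*Step 3 (Conclusion).* The two ends of (7) give $\rho\le4\eta$, which is Part 1. Then (7) gives $L(\hat\theta)-L(\theta_\star)\le4\eta^2=16\varepsilon_n$, and the risk identity with $\pi=\pi^{\mathsf E}$ yields Part 2. Finally, (6) now gives $|Y|\le1$ a.s., so the equivalences in Theorem 3.1 yield Part 3. ∎

**Remark 4.4.** SK state their theorem with $\log(1/\delta)$, while their proof gives $\log(2/\delta)$. The two agree up to a factor of $2$ for $\delta\le1/2$, and up to a constant whenever $\delta$ is bounded away from $1$. The version with $\log(1/\delta)$ cannot hold uniformly as $\delta\to1$. Indeed, take $T=n=1$, one state, two actions with features $\pm1$, the counting measure $\lambda$, and a uniform expert. Then $|\hat\theta-\theta_\star|=B_\theta$ always, while that bound would tend to zero.

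### 4.3 Comparison with the Self-Concordance Proof

Both proofs use martingale orthogonality, the optimality of the two minimizers, and the vector Bernstein inequality. The following steps of SK's proof are no longer needed:

- differentiating the Bellman recursion and computing three derivatives of $J^\star$ (Lemmas A.9 and A.10);
- bounding trajectory density ratios (Proposition D.1);
- proving pseudo-self-concordance and integrating it along segments (Proposition D.2, Lemma D.3, and Corollary D.4);
- localizing the estimator in a Dikin ellipsoid (Proposition D.5 and Appendix D.4);
- invoking the Birgé–Massart comparison of KL and Hellinger distance (in Corollary D.4).

They are replaced by the identities (3) and one application each of Young's inequality, Jensen's inequality, and Cauchy–Schwarz. Since we never integrate along a segment of parameters, the advantage bound is needed only at $\theta_\star$. On the other hand, we do not obtain SK's comparison of Hessians at different parameters. They use it in their minimax lower bound, which we do not revisit.

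## 5 Conclusion

We derived the fast rates for Min-Max-IRL from two properties of potential shaping: its mean return does not depend on the policy, and its return is orthogonal to the cumulative advantage. The resulting proof is elementary and weakens the advantage condition. It would be interesting to know whether the remaining almost-sure bound can be replaced by a moment condition, and whether the argument also shortens the analysis of adaptively chosen dynamics in Villin et al. (2026).

## Appendix A: Structural Comparisons

### A.1 Potential Shaping

For bounded measurable functions $w=(w_1,\dots,w_T)$ on $\mathcal S$, define the shaping return

$$
S_w:=\sum_{t=1}^T\big(w_t(s_t)-(\mathbb P_tw_{t+1})(s_t,a_t)\big).
$$

**Lemma A.1.** *For every policy $\pi$, we have $\mathbb E^\pi[S_w]=\mathbb P_0w_1$. Moreover, $\mathbb E[Z]=0$ and $\mathbb E[ZS_w]=0$.*

*Proof.* Regroup the sum as $S_w=\mathbb P_0w_1+\sum_{t=1}^TM_t$, where

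$$
M_1:=w_1(s_1)-\mathbb P_0w_1,
\qquad
M_t:=w_t(s_t)-(\mathbb P_{t-1}w_t)(s_{t-1},a_{t-1})\quad(t\ge2).
$$

Reveal $s_1,a_1,s_2,a_2,\dots$ one at a time. Under any policy, $M_t$ has mean zero given everything before $s_t$. This proves the first claim. Under $\mathbb P^{\theta_0}$, the definition of $v_t$ shows that $A_t$ has mean zero given everything before $a_t$. Hence $M_1,A_1,\dots,M_T,A_T$ are successive martingale differences. They are therefore centered and pairwise orthogonal, which proves the other two claims. ∎

### A.2 Proof of Theorem 3.1

Summing (1) and (2) over time gives, on every trajectory,

$$
\beta X=\langle\Delta,\phi(\tau)\rangle-S_{V_\theta-V_{\theta_0}},
\qquad
\beta Y=\langle\Delta,\phi(\tau)\rangle-S_{\langle\Delta,v\rangle}. \tag{8}
$$

Thus $Y-X=S_w$ with $w=\beta^{-1}(V_\theta-V_{\theta_0}-\langle\Delta,v\rangle)$. Lemma A.1 gives

$$
\mathbb E[Y]=0,\qquad
\mathbb E[Y(Y-X)]=0,\qquad
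\mathbb E^\theta[Y-X]=\mathbb E[Y-X]=-\mathbb E[X]=K.
$$

This proves (3).

*Part 1.* Since $X$ is bounded,

$$
D_{\mathsf{KL}}(\mathbb P^\pi,\mathbb P^\theta)=D_{\mathsf{KL}}(\mathbb P^\pi,\mathbb P^{\theta_0})-\mathbb E^\pi[X],
$$

where both sides may be $+\infty$. By (8) and Lemma A.1, $-\beta\,\mathbb E^\pi[X]=J^\star(\theta)-J^\star(\theta_0)-\langle\Delta,\phi(\pi)\rangle$.

*Part 2.* For $y\ge-1$, let $g(y):=(1+y)\log(1+y)-y$, with $0\log0=0$. Taking the infimum of $e^x-(1+y)x$ over $x\in\mathbb R$ gives Young's inequality,

$$
e^x-1-x\ge xy-g(y).
$$

Set $x=X$ and $y=\alpha Y$, and take expectations. Since $\mathbb E[e^X]=1$, the first identity in (3) yields

$$
K\ge\alpha\sigma^2-\mathbb E[g(\alpha Y)]. \tag{9}
$$

The claim follows because $\log(1+y)\le y$ implies $g(y)\le y^2$.

*Part 3.* Let $\Delta\to0$ with $\theta_0$ fixed. Since $Z$ is bounded, $Y=\mathcal O(\|\Delta\|)$ uniformly in $\tau$, so (9) eventually applies with $\alpha=1$. Together with the second identity in (3) and Jensen's inequality, it gives

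$$
\sigma^2-\mathbb E[g(Y)]
\;\le\;K
\;\le\;\log\mathbb E^\theta[e^{Y-X}]
\;=\;\log\mathbb E[e^Y].
$$

As $g(y)=y^2/2+\mathcal O(|y|^3)$ and $\mathbb E[Y]=0$, both ends equal $\sigma^2/2+\mathcal O(\|\Delta\|^3)$. Part 1 with $\pi=\pi^\star_{\theta_0}$ therefore gives

$$
J^\star(\theta_0+\Delta)
=J^\star(\theta_0)+\langle\Delta,\phi(\pi^\star_{\theta_0})\rangle
+\frac1{2\beta}\Delta^\top\mathbb E[ZZ^\top]\Delta+\mathcal O(\|\Delta\|^3).
$$

By uniqueness of Taylor expansions, $\nabla J^\star(\theta_0)=\phi(\pi^\star_{\theta_0})$ and $\mathsf H(\theta_0)=\beta^{-1}\mathbb E[ZZ^\top]$. Hence $\|\Delta\|^2_{\mathsf H(\theta_0)}=\beta\sigma^2$ for every $\Delta$.

*Part 4.* Let $U:=e^{X/2}-1$, so that $\mathbb E[U^2]=h^2$. Since $K'=\mathbb E^\theta[X]$, the second identity in (3) gives $K+K'=\mathbb E^\theta[Y]$. Using $\mathbb E[Y]=0$, Cauchy–Schwarz, and $|Y|\le1$, we get

$$
K+K'=\mathbb E[Y(1+U)^2]=2\,\mathbb E[YU]+\mathbb E[YU^2]\le2\sigma h+h^2 .
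$$

Both $K$ and $K'$ are at least $h^2$, so both lie in $[h^2,\,2\sigma h]$. In particular, $h\le2\sigma$, and hence $h^2,K,K'\le4\sigma^2$. Finally, Part 2 with $\alpha=1/2$ gives $\sigma^2/4\le K\le2\sigma h$, so $h^2\ge\sigma^2/64$. ∎
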